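# The Worst-Case Penalization Weight for the Digital Annealer's Parallel-Trial Chain Is Exponential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alessandroni et al. compute penalization weights that make a Gibbs sampler return feasible solutions with a prescribed probability, and use them heuristically on Fujitsu's Digital Annealer. We determine how far their guarantee extends to the Digital Annealer's parallel-trial Markov chain, in its standard model without dynamic offset. On $n$ bits at temperature $T$, adding $2^nT$ to the Gibbs weight always suffices for the stationary distribution of this chain. The exponent is optimal: for every $\epsilon>0$ we construct constraints on which their algorithm is efficient and returns at most $T\ln n$, while the chain needs at least $2^{(1-\epsilon)n}T$. On these instances, for every weight, cooling from a random string through at most $2^n$ temperatures takes doubly exponential time to end at a feasible point with constant probability. Distinguishing a logarithmic from an exponential optimal weight is PSPACE-hard. For one-hot and permutation constraints, in contrast, a weight of the order of the largest single-flip change of the objective plus $T\ln n$ suffices.

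---

Solvers for quadratic unconstrained binary optimization (QUBO) handle constraints through a penalty term, whose weight $M$ has to be chosen in advance. Alessandroni et al. [1] ask for the smallest weight at which an approximate solver outputs a feasible point with probability at least $\eta$. For Gibbs samplers they show that this weight is NP-hard to approximate. They also give an algorithm that bounds it from above, and a closed formula whose thermal part is linear in the number of bits.

Their largest experiments use the Digital Annealer, which is not a Gibbs sampler. Its published algorithm tests all single-bit flips in parallel and performs one of the accepted flips, chosen uniformly [2]. The weights of Ref. [1] nevertheless work well on the device. It is therefore natural to hope that their guarantee holds for this dynamics after a moderate correction.

Earlier work does not decide the question. Fukushima-Kimura et al. [3] formalize the parallel-trial chain. They show that its stationary distribution generally differs from the Gibbs distribution, and that sufficiently slow cooling still converges to the ground states. Rosenthal et al. [4] study a related rule in which all trials share one random number. They observe that a sawtooth energy on the half-line makes that chain drift away from the optimum.

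Here we show that the worst-case correction is $2^{n-o(n)}T$. We borrow the sawtooth from Ref. [4] and use it to drive a Turing machine, in the manner of Bennett's Brownian computers [5] (see also Ref. [6]). The machine restarts after each run, as in Aaronson and Watrous [7]. Two further ingredients are needed. The whole landscape must be a penalty, that is, a sum of squares of affine forms that vanishes at the feasible point. To reach the optimal exponent, it must also store almost one bit of the machine per variable.

## Results

We first state the results and prove the upper bound. We then construct the hard instances, and finally treat the constraints for which small weights suffice.

### A. The Big-$M$ problem for parallel trials

Let $A$ and $\mathbf b$ have integer entries, and let $\mathcal F=\{x\in\{0,1\}^n:Ax=\mathbf b\}$ be nonempty. The penalized energy is
$$E(x)=x^tQx+M\,E^{(p)}(x),\qquad E^{(p)}(x)=|Ax-\mathbf b|^2 .$$
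Write $\beta=1/T$, and let $x^i$ be $x$ with bit $i$ flipped.

One step of the *parallel-trial chain* marks each bit $i$ independently with probability
$$a_i(x)=\min\{1,e^{-\beta(E(x^i)-E(x))}\}.$$
It then flips a uniformly chosen marked bit, if there is one. This is the model of Ref. [3], which omits the dynamic offset of Ref. [2]. The chain is irreducible, and we denote its stationary distribution by $\pi_M$.

Let $Z$ be the number of marked bits and $Z_i$ the number of marked bits other than $i$. Then $P(x,x^i)=a_i(x)\,\mathbb E[1/(1+Z_i)]$. Since $1+Z_i\le 1+Z\le2(1+Z_i)$,
$$a_i(x)w(x)\le P(x,x^i)\le2a_i(x)w(x),\qquad w(x):=\mathbb E\frac1{1+Z}\in\Big[\frac1{n+1},1\Big].\tag{1}$$
Also $a_i/n\le P(x,x^i)\le a_i$, and flips with equal $a_i$ are equally likely.

Following Ref. [1], with no threshold on the objective, we define
$$M^{\rm DA}_\eta=\inf\{M\ge0:\pi_M(\mathcal F)\ge\eta\}.$$
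Let $M^{\rm G}_\eta$ be the same quantity for the Gibbs distribution.

We call a family of instances *tame* if it has the following properties:

- $Q=0$, and there is exactly one feasible string, which is given.
- $A$ and $\mathbf b$ have polynomially many rows and entries in $\{-2,\dots,2\}$.
- All degeneracies $n_{\rm pen}(v)=|\{x:E^{(p)}(x)=v\}|$ are computable in polynomial time.

Tame families meet all three efficiency conditions of Algorithm 1 of Ref. [1]. We run that algorithm with the full cut-off, zero margins and energy resolution at most $T$, so that its output is at least $M^{\rm G}_\eta$.

Throughout, $\eta,\epsilon\in(0,1)$ are fixed and asymptotics refer to $n\to\infty$.

**Theorem 1 (Worst-case weight).**

*(a) For every instance, every $M\ge M^{\rm G}_\eta+2^nT$ gives $\pi_M(\mathcal F)\ge\eta$.*

*(b) There is a tame family, with an instance for every large $n$, on which Algorithm 1 of Ref. [1] returns at most $T\ln n$, while*
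$$\sup\{\pi_M(\mathcal F):0\le M\le2^{(1-\epsilon)n}T\}=o(1).$$

Annealing does not avoid the obstruction.

**Theorem 2 (Cooling schedules).** *On the instances of Theorem 1(b), start the chain from a uniformly random string or the all-zero string. Use any $M\ge0$ and any non-increasing temperature schedule with at most $2^n$ distinct temperatures and at most $2^{2^{(1-\epsilon)n}}$ steps. The final string is feasible with probability $o(1)$, uniformly over these choices.*

The bad instances are also hard to recognize.

**Theorem 3 (Hardness).** *It is PSPACE-hard to distinguish $M^{\rm DA}_\eta\le2T\ln n$ from $M^{\rm DA}_\eta\ge2^{(1-\epsilon)n}T$, even on a tame family with $M^{\rm G}_\eta\le T\ln n$.*

*Proof of Theorem 1(a).* We use the Markov chain tree theorem [8]. For a finite irreducible chain, it states that the stationary probability of $x$ is proportional to the sum, over spanning trees directed towards $x$, of the product of their transition probabilities. Applied to the Metropolis chain, it shows that the same sum with edge weights $a_i$ is proportional to $e^{-\beta E(x)}$.

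Each tree has one edge leaving every string other than $x$. Hence (1) gives
$$\pi_M(x)\propto\theta(x)e^{-\beta E(x)},\qquad1\le\theta(x)\le(n+1)2^{2^n-1}\le e^{2^n}.$$
The odds of infeasibility thus exceed the Gibbs odds by a factor of at most $e^{2^n}$. Since $E^{(p)}\ge1$ outside $\mathcal F$, adding $2^nT$ to $M$ divides the Gibbs odds by at least this factor. ∎

### B. Constraints that require an exponential weight

We start from a quadratic function whose low-energy strings trace a computation. Two strings are adjacent if they differ in one bit.

**Lemma 4 (Landscape).** *Fix a language $\mathcal L\in\mathsf{PSPACE}$. There is a constant $\Delta$ such that the following holds for all fixed integers $k\ge1$ and $W>2k$. Given an input $\omega$ and a length $d\ge\mathrm{poly}(|\omega|)$, one can construct in time $\mathrm{poly}(d)$ two strings $y_0,y_1$ and a quadratic polynomial $H\ge0$ on $\{0,1\}^d$ with even integer coefficients of polynomial size. The connected component $\Gamma$ of $y_0$ in $\{H<W\}$ has these properties.*

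1. *$\Gamma$ consists of a set of hubs with a map $f$ on it, a path (corridor) from each hub $y$ to $f(y)\ne y$, and dead-end paths attached to hubs. Hubs have degree at most $\Delta$, and all these paths have length $O(1)$.*
2. *$H$ vanishes on hubs and dead ends. Along every corridor it takes the same sequence of values,*
$$0,0,\dots,0,\;2k,\;2k-2,\dots,2,\;0,\dots,0,0.$$
3. *Both $y_0$ and $y_1$ are hubs. Let $\kappa=0$ if $\omega\in\mathcal L$ and $\kappa=1$ otherwise, and put $\bar\kappa=1-\kappa$. Then $y_\kappa$ lies on the unique cycle of $f$, while $y_{\bar\kappa}$ needs $L\ge2^{(1-\epsilon/2)d}$ iterations to reach that cycle.*

The proof is in Appendix A. We fix $k$ with $(3/2)^k\ge4\Delta$ and set
$$\gamma=2k+4,\qquad W=3\gamma+11,\qquad\ell=\lceil\sqrt n\,\rceil,\qquad d=n-3-2\ell .$$

**From the landscape to a penalty.** For bits $s,s'$ we have
$$\pm2ss'=(s\pm s')^2-s-s',\qquad s=s^2,\qquad-s=(1-s)^2-1.$$
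By repeating rows, we obtain an integer affine map $\mathbf r$ with polynomially many coordinates such that $|\mathbf r(y)|^2=C+H(y)$. Here $C=|\mathbf r(y_0)|^2\ge0$.

Let $D_j(y)=|\mathbf r(y)-\mathbf r(y_j)|^2$. Appending the coordinate $2s-1$ for every bit $s$ of $y$ changes $|\mathbf r|^2$ only by a constant. It adds to $D_j(y)$ four times the Hamming distance from $y$ to $y_j$. After polynomially many repetitions, every flip away from $y_j$ raises $D_j$ by at least $W$. We use this enlarged $\mathbf r$ and its constant $C$, and set
$$D=\max_{j,y}D_j(y),\qquad K=D+W,\qquad h=K+C.$$

Now add three bits $g_0,g_1,z$ and $\ell$ pairs of bits $(u_i,u_i')$. With $G=g_0+g_1$, define
$$\begin{aligned}U&=|\mathbf r(y)-g_0\mathbf r(y_0)-g_1\mathbf r(y_1)|^2+K(1-G)^2+h(G-z)^2,\\ E^{(p)}&=n^2\Big[U+4h\sum_i(u_i+u_i'-1)^2\Big]+g_1^2+\sum_iu_i^2 .\end{aligned}\tag{2}$$
Implementing the integer prefactors by repeated rows gives $E^{(p)}=|Ax-\mathbf b|^2$, with polynomially many rows and entries in $\{-2,\dots,2\}$. We take $Q=0$.

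We call the square bracket in (2) the *height*. The *ascent* of a flip is the positive part of its change in height. Directly from (2),
$$\begin{array}{ll}U=h+H(y)&\text{if }G=0,\ z=0,\\ U=D_j(y)+h(1-z)&\text{if }G=g_j=1,\\ U\ge h+D+W&\text{otherwise.}\end{array}\tag{3}$$

A pair is *right* if it equals $(0,1)$, *wrong* if it equals $(1,0)$, and *proper* in either case. The *basin* $\mathcal B_j$ consists of the strings with $G=g_j=z=1$ and all pairs proper. Its *floor* $\mathcal S_j$ is the subset with $y=y_j$.

The height vanishes exactly on the two floors. The only feasible string $x^*$ is the point of $\mathcal S_0$ with all pairs right. Appendix A shows how to compute $n_{\rm pen}$, so the family is tame.

The next two lemmas describe the chain at low and at high temperature, for large $n$. Put
$$q=e^{-n^2\beta M},\qquad\Lambda=\frac{L\ln2}{Wn^2}\ge2^{(1-\epsilon)n}.$$

**Lemma 5 (Confinement).** *Let $1\le\beta M\le\Lambda$. If the chain starts in $\mathcal B_\kappa$, or if $t\ge q^{-2h}$, then it is in $\mathcal B_\kappa$ at time $t$ with probability at least $1-q$. In particular, $\pi_M(\mathcal B_\kappa)\ge1-q$.*

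Throughout this range of weights, the outcome of the computation therefore selects the basin, even when that basin contains no feasible point. The proof is in Appendix B.

For high temperatures, let $V(x)$ be the product over all pairs of $1$ for a right pair, $1/2$ for a wrong pair and $3/4$ for an improper pair. Then $0\le V\le1$ and $V(x^*)=1$.

**Lemma 6 (High temperature).** *If $\beta M\le1$, then $\mathbb E_{\pi_M}V=o(1)$. From either initial condition of Theorem 2, $\mathbb EV=o(1)$ also holds after any sequence of steps with $\beta M\le1$. Both bounds are uniform.*

*Proof.* The two flips of an improper pair are always marked, so they are equally likely. They multiply $V$ by $4/3$ and $2/3$, and hence contribute no drift at any temperature.

Let $p=q^{4h}$. By (1), each flip of a proper pair has probability between $pw/e$ and $2epw$. With $N_+$ right and $N_-$ wrong pairs, the expected change of $V$ is therefore at most
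$$pwV\Big(2eN_--\frac{N_+}{2e}\Big).$$
If $N_+\ge0.99\ell$, this is at most $-pw\ell V/8$. Otherwise $V\le\zeta:=(3/4)^{\ell/100}$. In both cases the expected change is at most
$$pw\ell\Big(6\zeta-\frac V8\Big)\le p\ell\Big(6\zeta-\frac V{8(n+1)}\Big).$$
In stationarity this gives $\mathbb EV\le48(n+1)\zeta=o(1)$. Along a schedule, $\mathbb EV$ starts at $(3/4)^\ell$. It can increase only while it is below $48(n+1)\zeta$, and then by at most $6\ell\zeta$ in a step. ∎

*Proof of Theorem 1(b).* At $\beta M=\ln n$, the total Boltzmann weight of the infeasible strings is at most
$$(1+1/n)^{\ell+1}-1+2^nn^{-n^2}=o(1).$$
On a tame instance, Algorithm 1 of Ref. [1] returns the least $M\ge0$ at which this weight is at most a threshold, and that threshold is at least $(1-\eta)/(e\eta)$. Its output, and hence $M^{\rm G}_\eta$, is therefore at most $T\ln n$. This holds for either value of $\kappa$.

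Now take $\mathcal L=\emptyset$, so that $\kappa=1$ and $x^*\notin\mathcal B_\kappa$. Lemma 6 covers $\beta M\le1$, and Lemma 5 covers $1\le\beta M\le\Lambda$. ∎

*Proof of Theorem 2.* Divide the schedule into stages of constant temperature. Call a stage hot if $\beta M\le1$, cold if $1<\beta M\le\Lambda$, and frozen otherwise. The stages occur in this order. The expected number of flips of positive ascent in all frozen stages is at most $2^\Lambda ne^{-(n^2-1)\Lambda}=o(1)$.

Suppose some cold stage lasts at least $q^{-2h}$ steps, for its own value of $q$. Apply Lemma 5 to that stage and to every later cold stage. The cold stages then end in $\mathcal B_1$, except with probability at most $2^ne^{-n^2}$. Leaving $\mathcal B_1$ requires a positive ascent, so the final string is feasible with probability $o(1)$.

Suppose instead that every cold stage is shorter. The expected number of flips of proper pairs in such a stage is at most $q^{-2h}\,nq^{4h-1}\le ne^{-n^2}$. Their expected number after the hot stages is thus $o(1)$. Only these flips contribute to the drift of $V$, so Lemma 6 gives $\mathbb EV=o(1)$ at the end. ∎

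*Proof of Theorem 3.* Take $\mathcal L$ to be PSPACE-complete. If $\omega\notin\mathcal L$, the proof of Theorem 1(b) gives the lower bound on $M^{\rm DA}_\eta$.

If $\omega\in\mathcal L$, set $\beta M=2\ln n$. By Lemma 5, $\pi_M(\mathcal B_0)=1-o(1)$. From any point of $\mathcal B_0$, the chain reaches $\mathcal S_0$ within $n$ steps with probability at least $n^{-n}$. The stationary rate of entering $\mathcal S_0$ equals the rate of leaving it, which is at most $nq^{W-1}$. Hence
$$\pi_M(\mathcal B_0\setminus\mathcal S_0)\le n^{n+2}q^{W-1}=o(1).$$

It remains to check the pairs. The stationary drift of $u_i-u_i'$ is zero, and improper pairs do not contribute to it. A wrong pair lowers this quantity with probability at least $q^{4h}e^{\beta M}/n$. A right pair raises it with probability at most $2q^{4h}$. So each pair is wrong with probability at most $2ne^{-\beta M}=2/n$. A union bound gives $\pi_M(x^*)=1-o(1)$. ∎

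The time scale in Theorem 2 is also essentially optimal. For $\beta M\ge1$, both this chain and the Metropolis chain move from any string to $x^*$ in exactly $n$ steps with probability at least $e^{-\beta M\,\mathrm{poly}(n)}$. Both therefore mix in $e^{\beta M\,\mathrm{poly}(n)}$ steps. The parallel-trial chain succeeds with $M=2^{n+1}T$ in $2^{2^n\mathrm{poly}(n)}$ steps. The Metropolis chain succeeds with $M=T\ln n$ in only $2^{\mathrm{poly}(n)}$ steps.

### C. Constraints for which a small weight suffices

The hard instances have deep infeasible minima of the penalty. When violations can be repaired locally, a much smaller weight suffices.

**Proposition 7.** *Suppose that a flip changes the objective by at most $J$. Suppose also that from every infeasible string some sequence of at most $s$ flips lowers the penalty, with no flip raising it. Then $\pi_M(\mathcal F)\ge\eta$ whenever*
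$$M\ge(s+1)J+T\ln\frac{3s\,n^{s+1}}{1-\eta}.$$
*One may take $s=1$ for disjoint one-hot constraints and $s=3$ for permutation constraints.*

*Proof.* A flip that raises the penalty by $v\ge1$ has probability at most $e^{\beta(J-Mv)}$. Since $\beta M\ge1$, the mean rise of the penalty per step is at most $ne^{\beta(J-M)}$. In stationarity this also bounds the mean fall. Over $s$ steps, the mean total fall is at least $(1-\pi_M(\mathcal F))(e^{-\beta J}/n)^s$. Comparing the two bounds proves the first claim.

The one-hot case is immediate. For permutations, view the ones of the matrix as edges between rows and columns. Deleting an edge whose endpoints have degrees $r,r'$ changes the penalty by $6-2(r+r')$. If no deletion lowers it, every component is a vertex, an edge or a two-edge path.

Each component other than an edge has one surplus row or one surplus column. An infeasible matrix contains both kinds, because it is square. At most two neutral deletions then produce an empty row and an empty column, and joining them lowers the penalty. ∎

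This covers the number partitioning and traveling salesman constraints used in the Digital Annealer experiments of Ref. [1].

## Discussion

The guarantee of Ref. [1] extends to the stationary parallel-trial chain, but the worst-case additional weight is $2^{n-o(n)}T$. Sharper estimates of the Gibbs distribution cannot reduce this cost, since on our instances its partition function is efficiently computable. Any polynomial guarantee must restrict the constraints further, as Proposition 7 does.

The cause is the uniform choice among accepted flips. Suppose instead that bit $i$ receives a Poisson number of tickets with mean $a_i$, and that one ticket, if any exists, is drawn uniformly. Then $P(x,x^i)=a_i(1-e^{-a})/a$ with $a=\sum_ia_i$. As for rejection-free sampling [4], this chain is reversible. Its stationary weights are the Gibbs weights times $a/(1-e^{-a})\in[1,n+1]$, so an additional weight of $T\ln(n+1)$ always suffices.

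Our instances are deliberately constructed, and the results concern the current state of the chain of Ref. [3]. They make no claim about dynamic offsets, replica exchange or reporting the best state visited. In particular, they do not contradict the hardware experiments of Ref. [1].

## Appendix A: Proof of Lemma 4

**The alphabet.** By the pigeonhole principle, some set $\mathcal C$ of at least $2^{m^2}/(m+1)^{2m}$ binary $m\times m$ matrices has common row and column sums. We encode tape symbols by elements of $\mathcal C$, for a large constant $m$. Ryser's theorem [9] states that any two binary matrices with equal row and column sums are connected by *interchanges*. An interchange replaces a $2\times2$ submatrix that is a permutation matrix by its complement.

**The machine.** We use a deterministic Turing machine on a ring of $N\ge6$ cells, with $3\mid N$. Its head moves in every step. Each cell holds a work symbol from a fixed alphabet $\Sigma$ and a counter digit in base $\lfloor|\mathcal C|/|\Sigma|\rfloor$.

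In the configurations $y_0$ and $y_1$, the work symbols spell an end marker, the input $\omega$ and blank space. The counter is zero and the head is on the marker. The two configurations differ only in the machine state. From $y_j$ the machine proceeds as follows.

1. It runs the counter through all its values and back to zero, using states reserved for $j$.
2. It decides $\omega\in\mathcal L$, using states that do not depend on $j$.
3. It restores the tape and enters $y_\kappa$.

Unused transitions are defined arbitrarily. Then $y_\kappa$ lies on a cycle, and the states reserved for $\bar\kappa$ do not occur on it. So $y_{\bar\kappa}$ needs $L\ge2^{N(m^2-O(m\log m))}$ steps to reach the cycle.

Cell $i$ uses $m^2$ tape bits and one head bit $p_i$. Only $O(1)$ further bits are needed, so we can take $N(m^2+1)=d-O(1)$. For large $m$ and $d$ this gives $L\ge2^{(1-\epsilon/2)d}$.

**The control graph.** For a row or column $\alpha$, let $\delta_{i\alpha}$ be its sum in cell $i$ minus its common value in $\mathcal C$, and put $S_\alpha=\sum_i\delta_{i\alpha}$. For a residue $\alpha$ modulo 3, put $S_\alpha=\sum_{i\equiv\alpha}p_i$. This defines a vector $S$ of $2m+3$ affine forms.

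We build a graph of constant size whose nodes $v$ carry labels $\lambda_v\in\{0,1,*\}^{2m+3}$. A label prescribes $S$, with $*$ leaving a coordinate free.

There is a hub node for each machine state and residue $r$. Its label is $1$ at $r$ and $0$ elsewhere. For each residue $r$ and each rule that reads $a$, writes $a'$ and moves by $\pm1$, we join the corresponding hub nodes by a path, called a *track*. The track encodes this program.

1. Test $a$: for each zero entry of $a$, switch that entry on and then off.
2. Pass $k$ idle nodes.
3. Turn $a$ into $a'$ by interchanges, each performed by first adding its two ones and then removing the other two.
4. Test $a'$ in the same way.
5. Switch on a head bit of residue $r\pm1$, then switch off the one of residue $r$.

During this program all coordinates of $S$ stay in $\{0,1\}$. Each intermediate value of $S$ labels a *rest node*. Hub nodes and idle nodes also count as rest nodes. Each flip has a *flip node* between two rest nodes, labelled $*$ where their labels differ and by their common value elsewhere. We pad step 3 with idle nodes so that all tracks take the same number of moves.

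**Legal strings.** Give each node a control bit $c_v$, and write $|c|=\sum_vc_v$. Let $H_0$ be the sum of any unused bits plus
$$\begin{aligned}&\sum_{i,\alpha}\delta_{i\alpha}(\delta_{i\alpha}-p_i)+\sum_{i\not\sim i'}p_ip_{i'}+(|c|-1)(|c|-2)+\sum_{v\not\sim v'}c_vc_{v'}\\&+\sum_{\lambda_{v\alpha}=0}S_\alpha(S_\alpha-1+c_v)+\sum_{\lambda_{v\alpha}=1}(S_\alpha-1)(S_\alpha-c_v).\end{aligned}$$
Here $\not\sim$ ranges over unordered pairs of distinct non-adjacent cells or nodes. Each summand is a product of two integers that differ by at most one, so it is nonnegative. We call a string *legal* if $H_0=0$. This means that unused bits vanish and the following hold:

- Deviations $\delta_{i\alpha}$ vanish in cells without a head and lie in $\{0,1\}$ in cells with one.
- Heads are pairwise adjacent.
- The occupied nodes form a single node or an edge.
- $S$ is binary and matches the label of every occupied node.

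**The component.** A machine configuration is encoded with only its hub node occupied. From there, the only legal flips occupy the end node of an incident track. We follow the legal flips along that track.

- If two nodes are occupied, one is a rest node, which fixes $S$. No tape or head bit can flip. The two legal moves vacate either node.
- If only a rest node inside the track is occupied, the two legal moves occupy either neighbor.
- If only a flip node is occupied, $S$ matches exactly one neighbor, and only that neighbor can be occupied. At most one other move is legal, and it makes $S$ match the other neighbor.

To verify the last case, note that a free row and a free column identify one entry, which can change only in the cell with the head. A free residue identifies one neighbor of the other head.

Thus a track can be followed in only one way, and stops only if an entry has the wrong value. All symbols have the same number of ones, so the test for $a$ succeeds exactly when the scanned symbol is $a$. Followed forwards, a track either stops in step 1 or reaches the successor configuration. Followed backwards, it either stops in step 4 or reaches a predecessor.

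This proves properties 1 and 3, with configurations as hubs and $f$ the machine's step. The degree bound $\Delta$ depends only on the machine, and not on $k$ or $W$.

**The sawtooth.** A quadratic polynomial $\chi(c)$ with even coefficients can take any prescribed even values on single nodes and on edges. Let it take the values $2k,2k-2,\dots,2$ on $k$ consecutive control strings in step 2 of each track, at the same position, and zero on all other nodes and edges. Dead ends never reach step 2. Set $H=\chi+2K'H_0$, with $K'$ so large that $H\ge W$ on illegal strings. This proves property 2. ∎

**Computing the degeneracies of (2).** Fix $g_0,g_1,z$ and the control bits, which can be done in $O(1)$ ways. Then $U$ equals $H(y)$ plus an affine function of $y$. Moreover,
$$\sum_{i\not\sim i'}p_ip_{i'}=\binom{\sum_ip_i}{2}-\sum_ip_ip_{i+1}.$$
So $U$ is determined by a constant number of polynomially bounded integer sums, whose terms involve one cell or two neighboring head bits. Dynamic programming around the ring counts the strings with each value of these sums. The pairs contribute independently. Hence $n_{\rm pen}$ is computable in polynomial time.

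## Appendix B: Proof of Lemma 5

The assumptions give $q\le e^{-n^2}$ and $2^{-L}\le q^W$. In particular, any factor $n^{O(n)}$ is at most $q^{-1}$. A flip changes the terms outside the bracket in (2) by at most one, so two bounds hold:

- A flip of ascent $j$ is marked with probability at most $q^{j-1}$.
- A prescribed route of $O(n)$ flips with total ascent $j$ is followed with probability at least $q^{j+1}$.

### 1. The chain restricted to the landscape

Fix proper values for the pairs, and identify $\Gamma$ with its copy at $G=z=0$. *Gate $j$* is the string with $y=y_j$, $G=g_j=1$ and $z=0$. It is adjacent to the hub $y_j$ and to the floor $\mathcal S_j$.

The *restricted chain* marks only flips within $\Gamma$, the gates and the floors, and stops on reaching a floor. By (3), every other flip from $\Gamma$ or a gate has ascent at least $W-2k$.

**Lemma 8.** *The restricted chain has the following properties.*

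1. *From any starting point, its expected running time is at most $q^{-\gamma}$.*
2. *From gate $\bar\kappa$, it stops in $\mathcal S_\kappa$ with probability at least $q^\gamma$.*
3. *From gate $\kappa$, it stops in $\mathcal S_{\bar\kappa}$ with probability at most $q^{W-\gamma}$.*

*Proof.* At an interior point of a corridor, let the forward and backward flips be marked with probabilities $a$ and $a'$. They are performed with probabilities $a(1-a'/2)$ and $a'(1-a/2)$. The forward odds are therefore $\psi(a)/\psi(a')$, where $\psi(a)=a/(2-a)$.

Compare the probability of crossing a corridor after entering it forwards with that of crossing it after entering it backwards. By the gambler's-ruin formula, their ratio is the product of the interior odds:
$$\rho=\frac{\psi(q^{2k})}{\psi(q^2)^k}=\frac{(2-q^2)^k}{2-q^{2k}}\ge\frac{(3/2)^k}2\ge2\Delta .$$
At a hub, all incident corridors are entered with equal probability, because their end edges have equal heights at both ends. There is one outgoing corridor and at most $\Delta$ incoming ones. Hence, given that another crossing occurs, it is forwards with probability at least $2/3$.

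Let $\tau(y)<2^n$ be the number of iterations of $f$ from the hub $y$ to $y_\kappa$. Away from $y_\kappa$, a forward crossing lowers $\tau$ by one, and a backward crossing raises it by at most one. The expected number of crossings until the chain reaches $y_\kappa$ or stops is thus at most $3\cdot2^n$. At each visit to $y_\kappa$, it stops before the next crossing with probability at least $q$. So the expected number of crossings, plus one, is at most $q^{-2}$.

From any position, a route of $O(1)$ flips with ascent at most $2k$ completes a crossing. The expected wait for the next crossing or stop is therefore at most $q^{-2k-2}$. This proves the first claim.

From gate $\bar\kappa$, the chain goes directly to $f(y_{\bar\kappa})$ with probability at least $q^{2k+1}$. Along subsequent crossings, $2^\tau$ is a supermartingale until $y_\kappa$ or $y_{\bar\kappa}$ is reached. So $y_\kappa$ comes first with probability at least $1/2$. The chain then stops in $\mathcal S_\kappa$ with probability at least $q$. This proves the second claim.

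Finally, let $\sigma(y)$ be the number of iterations from $y$ to the cycle of $f$. During an excursion from the cycle, $2^\sigma$ is a supermartingale that starts at $2$. The excursion therefore reaches $y_{\bar\kappa}$ with probability at most $2^{1-L}$. The expected number of excursions is at most $q^{-2}$, and $2^{1-L}q^{-2}\le q^{W-\gamma}$. ∎

We couple the full and the restricted chain by using the same marks. They agree until an excluded flip is marked. By the first claim of Lemma 8, this happens before the restricted chain stops with probability at most
$$nq^{W-2k-1}q^{-\gamma}\le q^{W-2\gamma}.\tag{4}$$

### 2. The full chain

**Reaching a floor.** Inside a basin, a descending route leads to the floor. The expected time until the chain reaches the floor or leaves the basin is thus at most $n^{n+1}\le q^{-1}$. Every flip out of a basin has ascent at least $h$, and at least $h+W$ unless it flips $z$. Hence the chain leaves a basin before reaching its floor with probability at most $q^{h-3}$.

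From an arbitrary string, a route of $O(n)$ flips with ascent at most $D$ leads to a floor:

1. Make all pairs proper.
2. If $G=0$, set $g_0=1$.
3. Set $z=1$.
4. If $G=2$, set $g_1=0$.
5. Descend within the basin.

Only the second step can ascend, and by (3) its ascent is at most $D$. So the expected time to reach a floor is at most $q^{-D-2}$.

**Reaching $\mathcal S_\kappa$.** A *round* is the part of the trajectory between consecutive times spent in $\mathcal S_0\cup\mathcal S_1$. It may be a single step without a flip. A round leaves its basin with probability at most $q^{h-4}$. Since $h\ge D+W$, its expected length is at most
$$1+q^{-1}+q^{h-4}q^{-D-2}\le q^{-2}.$$

A round from $\mathcal S_{\bar\kappa}$ can flip $z$ and then follow the restricted chain. By Lemma 8 and (4), it ends in $\mathcal S_\kappa$ with probability at least
$$q^{h+1}(q^\gamma-q^{W-2\gamma})\ge q^{h+\gamma+2}.$$
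From any string, the expected time to reach $\mathcal S_\kappa$ is therefore at most
$$q^{-D-2}+q^{-h-\gamma-4}\le q^{-h-\gamma-5}.\tag{5}$$

**Staying in $\mathcal B_\kappa$.** Call a round from $\mathcal S_\kappa$ *regular* if it stays in $\mathcal B_\kappa$, or if it flips $z$ at once and then follows the restricted chain back to $\mathcal S_\kappa$. An irregular round must do one of three things:

- leave the basin at once by a flip other than $z$;
- flip a bit of $y$ and then leave the basin before returning to the floor;
- flip $z$ and then either depart from the restricted chain or stop in $\mathcal S_{\bar\kappa}$.

Its probability is thus at most
$$nq^{h+W-1}+nq^{W-1}q^{h-3}+q^{h-1}(q^{W-2\gamma}+q^{W-\gamma})\le q^{h+W-2\gamma-2}.\tag{6}$$

At any given time, the probability of being outside $\mathcal B_\kappa$ during a regular round is at most $q^{h-1}q^{-\gamma}\le q^2$. This follows by summing over the time at which $z$ was flipped and using the first claim of Lemma 8.

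**Conclusion.** Put $t^*=\lceil q^{-h-\gamma-7}\rceil\le q^{-2h}$. If $t\ge t^*$, consider only the last $t^*$ steps. By (5) and Markov's inequality, they miss $\mathcal S_\kappa$ with probability at most $q^2$. By (6), an irregular round starts among them with probability at most $2q^{W-3\gamma-9}=2q^2$. Together with the bound for regular rounds, the chain is outside $\mathcal B_\kappa$ at time $t$ with probability at most $4q^2\le q$.

If $t<t^*$ and the chain starts in $\mathcal B_\kappa$, the same argument applies to all $t$ steps. The first error term is replaced by the probability of leaving the basin before reaching its floor, which is at most $q^{h-3}\le q^2$. Starting the chain from $\pi_M$ gives the statement about the stationary distribution. ∎
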